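# Closed-Form Projections for Lifts of Compact, Positively Curved Elementary Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods project onto second-order cones in closed form, but handle exponential and logarithmic constraints by root finding. We show that auxiliary variables remove the root finding, without approximation, for a large class of problems. We construct one three-dimensional cone whose projection is given by cubic equations and elementary functions. Together with the rotated second-order cone, it represents every compact convex set described locally by nonsingular elementary inequalities, each affine or positively curved. The same two cones represent the capped perspective epigraph of every nonsingular elementary function with positive definite Hessian on a polytope. We give no general bound on the number of copies. Conversely, a continuous function whose epigraph has any lift with a closed-form projection is elementary, possibly implicitly, on a dense open set. For the perspective relaxation of sparse logistic regression with a positive ridge penalty, we give an explicit exact formulation in which every projection has a closed form.

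## 1 Introduction

A splitting method such as SCS [13] solves a convex program by alternating between a projection onto an affine subspace and a projection onto a product of simple sets. Goldberg and Zagdoun [9] added the capped rotated second-order cone (RSOC) to the sets for which the second step has a closed form. This set is the perspective relaxation [11] of a quadratic cost with an indicator variable, and its projection reduces to a cubic equation. They propose using it within splitting methods for more elaborate models.

Nonquadratic terms are an obstacle to that program. The conic formulation of logistic regression in [9] already contains exponential cones, whose projection is computed by root finding [8]. For the perspective of a general convex function, the formula of Briceño-Arias and Vivar-Vargas [5] requires the solution of two scalar equations.

A splitting method, however, need not project onto the set that appears in the model. It can use any *lift* of that set [10], that is, any description of it as a linear image of an affine slice of another set. We therefore ask which convex sets have a lift whose projection has a closed form.

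For semialgebraic sets much is known. Helton and Nie [12] obtained semidefinite lifts of compact convex semialgebraic sets with smooth, positively curved boundary. Scheiderer showed that second-order cones suffice for these sets [15], and for all closed convex semialgebraic sets in the plane [14]. Such lifts cannot describe a transcendental boundary, so for exponentials and logarithms they give only approximations [7, 17].

Our main result is that one additional three-dimensional cone, with a closed-form projection, extends the positive curvature theorem to compact sets defined by nonsingular elementary formulas. It also extends the closed-form treatment of perspective relaxations from quadratic costs to all nonsingular elementary costs with positive definite Hessian on a polytope.

Several ingredients have precedents. The passage from local to global descriptions follows [12]. The cone is built from a parallel frame along a curve [4]. The identity $\log x=N\log x^{1/N}$, which reduces the approximation error in [7], is used here to reduce curvature within an exact representation.

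Section 2 states and proves the main results. Section 3 gives an explicit construction for sparse logistic regression. The appendix proves a converse and shows that auxiliary variables are necessary.

### 1.1 Definitions

Let $P_S$ denote the Euclidean projection onto a closed convex set $S$. The three-dimensional RSOC and its capped version are
$$C_r=\{(x,y,z)\mid x^2\le 2yz,\ y,z\ge0\},\qquad \mathcal P=C_r\cap\{z\le u\},\quad u>0 .$$

A map has a *closed form* if it is computed by a finite program without loops. The program may use real constants, arithmetic, sign tests, radicals, $\exp$, $\log$, and trigonometric functions and their inverses. The real roots of a cubic have a closed form, and so do $P_{C_r}$ and $P_{\mathcal P}$ [9].

A set $S$ has a *closed-form lift* if $S=\pi(\mathcal L\cap Q)$, where $\pi$ is linear, $\mathcal L$ is an affine subspace, and $Q$ is a closed convex set whose projection has a closed form.

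Consider the smallest class of real analytic germs, in any number of variables, that

- contains the germs of polynomials, of $\arctan$, and of $\log$ at positive points;
- is closed under composition;
- contains the components of $h^{-1}$ whenever it contains those of a map $h$ with invertible Jacobian.

A function is *elementary at $a$* if its germ at $a$ is in this class. The class contains $\exp$, $\sin$, $\cos$, quotients with nonzero denominator, real powers of positive functions, and solutions of nonsingular systems of equations in such functions. Thus "elementary" allows implicit formulas, but requires them to be nonsingular at the point.

A set is *elementary and positively curved at $a$* if near $a$ it coincides with $\{g_1\le0,\dots,g_l\le0\}$, where each $g_i$ vanishes at $a$ and is elementary there. Each $g_i$ must also be either affine or such that $\nabla^2g_i(a)$ is positive definite on $\nabla g_i(a)^\perp$.

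## 2 Lifting to Cones with Closed-Form Projections

### 2.1 The Cone and the Main Results

For $t\in[-1,1]$, let $k=1$ if $t\ge0$ and $k=3/5$ if $t<0$. Put
$$r=\sqrt{1+k^2t^2},\qquad s(t)=\begin{cases}2-\dfrac2r,&t\ge0,\\[2ex] \dfrac34\log\dfrac{9(5r-4)}{5r+4},&t<0 .\end{cases}$$
Define the orthonormal frame
$$T=\frac{(1-t^2,\ 2t,\ kt(1+t^2))}{r(1+t^2)},\qquad E=\frac{(-2t,\ 1-t^2,\ 0)}{1+t^2},\qquad F=T\times E,$$
and rotate its last two vectors through the angle $s$:
$$\nu=E\cos s-F\sin s,\qquad \gamma=E\sin s+F\cos s .$$
Our cone is
$$\mathcal K=\{w\in\mathbb R^3\mid \mu(w)\le0\},\qquad \mu(w)=\max_{-1\le t\le1}\nu(t)\cdot w .$$

**Theorem 1.** *For $w\ne0$, every maximizer $t^*$ in the definition of $\mu(w)$ is $\pm1$ or a root of*
$$(1-t^2)w_1+2tw_2+kt(1+t^2)w_3=0 .\tag{1}$$
*Let $p=w-\max\{\mu(w),0\}\,\nu(t^*)$, and let $e$ be the unit vector orthogonal to $\nu(-1)$ and $\nu(1)$ with $e_2<0$. Then*
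$$P_{\mathcal K}(w)=\begin{cases}p,&\mu(p)\le0,\\ \max\{e\cdot w,0\}\,e,&\text{otherwise.}\end{cases}$$
*In particular, $P_{\mathcal K}$ has a closed form.*

Call a set *representable* if it equals $\pi(\mathcal L\cap Q)$, where $Q$ is a finite product of copies of $\mathbb R$, $C_r$ and $\mathcal K$. Projection onto a product is computed factor by factor, so every representable set has a closed-form lift.

**Theorem 2.**

*(a) Let $S\subset\mathbb R^n$ be nonempty and compact. Suppose that $S$ is elementary and positively curved at every point in the closure of the set of extreme points of $\operatorname{conv}S$. Then $\operatorname{conv}S$ is representable.*

*(b) Let $D$ be a nonempty compact representable set, for example a polytope. Suppose that $f$ is elementary and has positive definite Hessian at every point of $D$. Then the epigraph of $f$ over $D$ is representable. So are the perspective cone*
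$$\{(x,y,z)\mid z>0,\ x/z\in D,\ zf(x/z)\le y\}\ \cup\ \{(0,y,0)\mid y\ge0\}$$
*and its intersection with $\{z\le u\}$.*

The next theorem shows that no other choice of closed-form sets can lead far outside the elementary class, and that lifting cannot be avoided.

**Theorem 3.**

*(a) Let $f$ be continuous on an open set $U\subset\mathbb R^n$. Suppose that its epigraph is $S\cap(U\times\mathbb R)$, where $S$ has a closed-form lift. Then $f$ is elementary at every point of a dense open subset of $U$.*

*(b) If the boundary of a closed convex set in $\mathbb R^2$ contains an arc of the graph of $\exp$, then the projection onto that set has no closed form.*

### 2.2 Key Lemmas and Technical Results

We begin with the geometry of $\mathcal K$.

**Lemma 4.** *The curve $\nu$ is continuously differentiable and $\nu_2>0$. There are positive functions $\alpha,\beta$ such that, with one-sided derivatives at $t=0$,*
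$$\nu'=-\alpha T,\qquad \gamma'=-\beta T,\qquad T'=\alpha\nu+\beta\gamma .\tag{2}$$
*Moreover:*

*(a) $\nu(t)\cdot\gamma(t_0)<0$ whenever $t\neq t_0$.*

*(b) The vector $e$ of Theorem 1 is well defined, $e\in\mathcal K$ and $-e\notin\mathcal K$.*

*(c) If $x\in\mathcal K\setminus\{0\}$ and $\nu(t)\cdot x$ vanishes at two values of $t$, then these values are $\pm1$.*

*Proof.* Let $\varphi=2\arctan t$ and $\psi=\arctan kt$. Then
$$T=(\cos\psi\cos\varphi,\ \cos\psi\sin\varphi,\ \sin\psi),\qquad E=(-\sin\varphi,\ \cos\varphi,\ 0),$$
$$F=(-\sin\psi\cos\varphi,\ -\sin\psi\sin\varphi,\ \cos\psi).$$
Both formulas for $s$ give $s(0)=0$ and $s'=2kt/(r(1+t^2))=\varphi'\sin\psi$. Hence
$$T'=\varphi'\cos\psi\,E+\psi'F,\qquad E'=-\varphi'\cos\psi\,T+s'F,\qquad F'=-\psi'T-s'E .$$
This yields (2) with
$$\alpha=\varphi'\cos\psi\cos s-\psi'\sin s,\qquad \beta=\varphi'\cos\psi\sin s+\psi'\cos s .$$

The derivative $s'$ has the sign of $t$, and $|s'|\le2|t|/(1+t^2)$. So $0\le s\le\log2<\pi/4$. Also $\psi'=k/r^2>0$ and $\varphi'\cos\psi/\psi'=2r/(k(1+t^2))\ge1$. Therefore $\alpha,\beta>0$. At $t=0$ we have $\alpha=2$ from both sides, so $\nu'$ is continuous. Furthermore,
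$$\nu_2=\cos s\cos\varphi+\sin s\sin\psi\sin\varphi>0,\qquad \gamma_3=\cos s\cos\psi>0 .$$

For $x\in\mathbb R^3$ let $q_x=\nu\cdot x/\nu_2$. From (2), $T\times\nu=\gamma$ and $T\times\gamma=-\nu$, we obtain
$$q_x'=\frac{\alpha\gamma_3}{\nu_2^2}\Big(x_3\frac{\gamma_1}{\gamma_3}-x_1\Big),\qquad \Big(\frac{\gamma_1}{\gamma_3}\Big)'=-\frac{\beta\nu_2}{\gamma_3^2}<0 .$$
Thus, for $x\ne0$, either $q_x$ is a nonzero constant or $q_x'$ has at most one zero.

For $x=\gamma(t_0)$, the function $q_x$ increases before $t_0$, vanishes at $t_0$ and decreases afterwards. This proves (a).

Since $\nu_1/\nu_2$ is strictly monotone, $\nu(-1)$ and $\nu(1)$ are linearly independent. If $x\ne0$ is orthogonal to both, Rolle's theorem shows that $q_x$ has no third zero. So on $(-1,1)$ it has the sign of $q_x(0)=x_2\neq0$. This proves (b).

In (c), $q_x'$ vanishes strictly between the two zeros. An interior zero of $q_x\le0$ would be a maximum, and hence a second zero of $q_x'$. ∎

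The next lemma collects standard operations on conic representations; see [3, 12].

**Lemma 5.** *Polyhedra and epigraphs of convex quadratics are representable. Representability is preserved by finite intersections, products and sums, and by affine images and preimages. If $S,S_1,\dots,S_l$ are nonempty, compact and representable, then $\widehat S=\{(zx,z)\mid x\in S,\ z\ge0\}$ and $\operatorname{conv}\bigcup_iS_i$ are representable.*

*Proof.* The constraints $y\ge0$ and $x^2\le y$ say that $(0,y,0)$ and $(x,y,1/2)$ lie in $C_r$. This gives the first assertion. The second follows by combining systems of constraints.

Write $S=\{x\mid \exists v:\ Ax+Bv+c\in Q\}$, and consider the system $z\ge0$, $Ax+Bv+zc\in Q$. For $z>0$ it is solvable in $v$ exactly when $x/z\in S$. For $z=0$ it forces $x$ to be a recession direction of $S$, so it is solvable exactly when $x=0$. Hence it represents $\widehat S$. Finally, $\operatorname{conv}\bigcup_iS_i=\{x\mid(x,1)\in\sum_i\widehat S_i\}$. ∎

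We now work locally. Call an analytic germ $f$ at $a$ *liftable* if its epigraph over some closed box centered at $a$ is representable. The same then holds over all smaller boxes. Liftability is preserved by sums, positive multiples and affine substitutions.

Let $Jf$ be the second-order Taylor polynomial of $f$ at $a$. Call $f$ *flexible* if both germs
$$\pm(f-Jf)+\varepsilon\|x-a\|^2$$
are liftable for every $\varepsilon>0$. Flexible germs need not be convex. They form a vector space that contains the quadratics and is preserved by affine substitutions. Writing
$$f=(f-Jf+\varepsilon\|x-a\|^2)+(Jf-\varepsilon\|x-a\|^2)$$
shows that

$$\text{a flexible germ with positive definite Hessian is liftable.}\tag{3}$$

Our aim is to show that all elementary germs are flexible. We translate base points to the origin when convenient.

**Lemma 6.** *Let $h:(\mathbb R^n,0)\to(\mathbb R^m,0)$ have flexible components. Let $g$ be analytic at $0\in\mathbb R^m$ with $\nabla g(0)=0$, and let $\varepsilon>0$.*

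*(a) If $g$ is liftable, then so is $g\circ h+\varepsilon\|x\|^2$.*

*(b) If $m=n$, the Jacobian $Dh(0)$ is invertible, and $g\circ h-\varepsilon\|x\|^2$ is liftable, then $g$ is liftable.*

*Proof.* By (3), there is $M>0$ such that all $\pm h_j+M\|x\|^2$ are liftable. Choose a box $B'$ about $0\in\mathbb R^m$ on which $\|\nabla g\|_1\le\varepsilon/M$, and a box $B$ about $0\in\mathbb R^n$ with $h(B)\subset B'$. Take both small enough that the liftable germs involved have representable epigraphs over them. Then
$$Z=\{(x,v,\tau)\in B\times B'\times\mathbb R\mid \pm(h_j(x)-v_j)+M\|x\|^2\le M\tau,\ j=1,\dots,m\}$$
is representable. It contains $(x,h(x),\|x\|^2)$ for every $x\in B$. On $Z$ we have $\|v-h(x)\|_\infty\le M(\tau-\|x\|^2)$, and hence
$$|g(v)-g(h(x))|\le\varepsilon(\tau-\|x\|^2).$$

It follows that, for $x\in B$,
$$g(h(x))+\varepsilon\|x\|^2=\min_{v,\tau}\{g(v)+\varepsilon\tau\mid(x,v,\tau)\in Z\}.$$
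This proves (a). In (b), $h(B)$ contains a box about $0$, and for $v$ in that box
$$g(v)=\min_{x,\tau}\{g(h(x))-\varepsilon\|x\|^2+\varepsilon\tau\mid(x,v,\tau)\in Z\}.\qquad ∎$$

**Lemma 7.** *Flexible germs are closed under products, composition, and inversion of maps with invertible Jacobian.*

*Proof.* **Step 1: polynomials of degree three.** For $v>0$, the inequality $v^3\le y$ holds exactly when some $p$ satisfies $v^2\le p$ and $p^2\le vy$. So $(\delta\pm x)^3$ is liftable at $0$ for every $\delta>0$. It differs from $\pm x^3+3\delta x^2$ by an affine function, so $x^3$ is flexible. Cubes of linear forms span the cubic forms, so every polynomial of degree at most three is flexible.

**Step 2: if $h$ is flexible, so is $(x,z)\mapsto zh(x)$.** By Step 1 we may assume that $Jh=0$. The germ $g=\pm h+\varepsilon\|x\|^2$ is liftable. Apply Lemma 5 to a compact truncation of its epigraph and add the vertical ray. This shows that the perspective
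$$G(y,z)=(1+z)\,g\big(y/(1+z)\big)$$
is liftable at $(0,0)$. Its gradient there is zero.

Lemma 6(a), with the quadratic map $(x,z)\mapsto((1+z)x,z)$, shows that $(1+z)g(x)+\varepsilon\|(x,z)\|^2$ is liftable. Add the liftable germs $\mp h+\varepsilon\|x\|^2$ and $-\varepsilon z\|x\|^2+\varepsilon\|(x,z)\|^2$. The sum is
$$\pm zh(x)+2\varepsilon\|x\|^2+2\varepsilon\|(x,z)\|^2,$$
which proves the claim. Substituting linear forms for $z$ and repeating shows that a polynomial times a flexible germ is flexible.

**Step 3: products.** By polarization and Step 2, it suffices to treat $h^2$, where $h$ is flexible and $Jh=0$. Lemma 6(a) with $g(v)=v^2$ shows that $h^2+\varepsilon\|x\|^2$ is liftable.

By Step 2, the germ $-zh(x)+\varepsilon\|(x,z)\|^2$ is liftable, and its gradient at the origin is zero. Lemma 6(a) with the map $x\mapsto(x,h(x))$ shows that $-(1-\varepsilon)h^2+2\varepsilon\|x\|^2$ is liftable. Hence $h^2$ is flexible.

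**Step 4: composition.** Let $g$ and the components of $h$ be flexible, with $h(0)=0$. By Step 3, $(Jg)\circ h$ is flexible, so we may assume that $Jg=0$. Then $J(g\circ h)=0$. By Lemma 6(a),
$$\pm g\circ h+\varepsilon\|h\|^2+\varepsilon\|x\|^2$$
is liftable. By Step 3 and (3), $M\|x\|^2-\|h\|^2$ is liftable for some $M$ independent of $\varepsilon$. Adding $\varepsilon$ times this germ proves that $g\circ h$ is flexible.

**Step 5: inversion.** Let $h$ have flexible components, with $h(0)=0$ and $Dh(0)$ invertible. Let $f$ be the $j$th component of $h^{-1}$, and put $g(v)=\pm(f-Jf)(v)+\varepsilon\|v\|^2$. Then
$$g\circ h=\pm\big(x_j-(Jf)\circ h\big)+\varepsilon\|h\|^2$$
is flexible, with Hessian $2\varepsilon Dh(0)^\top Dh(0)\succ0$ at the origin. By (3), $g\circ h-\delta\|x\|^2$ is liftable for small $\delta>0$. Lemma 6(b) shows that $g$ is liftable. ∎

In particular, quotients with nonzero denominator and roots of positive flexible germs are flexible: invert $(x,y)\mapsto(x,xy)$ and $x\mapsto x^N$.

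So far we have not used $\mathcal K$. The next lemma extracts one transcendental function from each of its two curved arcs.

**Lemma 8.** *The functions $\arctan$ and $\log$ are flexible at every point of their domains. Consequently every elementary germ is flexible.*

*Proof.* Fix $t_0\in\{1/2,-1/2\}$, and write $s_0,\nu_0,\gamma_0$ for the values at $t_0$.

**Step 1: a local defining function.** By Lemma 4, $t_0$ is the unique maximizer of $\nu(t)\cdot\gamma_0$, and the second derivative there is $-\alpha\beta<0$. For $w$ near $\gamma_0$, the maximizer of $\nu(t)\cdot w$ is therefore the unique zero of $T(t)\cdot w$ near $t_0$. Thus $\mu$ is analytic near $\gamma_0$, with $\mu(\gamma_0)=0$ and $\nabla\mu(\gamma_0)=\nu_0$.

Define an analytic germ $\rho$ by $\mu(w-\rho(w)\nu_0)=0$ and $\rho(\gamma_0)=0$. Then $\nabla\rho(\gamma_0)=\nu_0$. For $w$ near $\gamma_0$ and $\lambda$ in a small fixed interval about $0$,
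$$w-\lambda\nu_0\in\mathcal K\iff\lambda\ge\rho(w).$$
Hence $\rho$ is liftable, and $\mathcal K=\{\rho\le0\}$ near $\gamma_0$. The germ $G(w)=\rho(w)-\nu_0\cdot w$ is liftable and has zero gradient at $\gamma_0$.

**Step 2: nonlinear preimages.** Let $A:(\mathbb R^n,0)\to(\mathbb R^3,\gamma_0)$ have flexible components. Suppose that the Hessian of $\ell=\nu_0\cdot A$ at $0$ is positive definite on $\nabla\ell(0)^\perp$. We claim that $A^{-1}(\mathcal K)\cap B$ is representable for a small box $B$ about $0$.

Since $\ell(0)=0$, the Hessian of $\ell+c\ell^2$ at $0$ is $\nabla^2\ell+2c\nabla\ell\,\nabla\ell^\top$. This is positive definite for large $c$. The map $\tilde A=(1+c\ell)A$ has flexible components. Near $0$ it takes values in the cone $\mathcal K$ exactly when $A$ does. For small $\varepsilon>0$,
$$\rho\circ\tilde A=\big(G\circ\tilde A+\varepsilon\|x\|^2\big)+\big(\ell+c\ell^2-\varepsilon\|x\|^2\big)$$
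is liftable, by Lemma 6(a) and (3). Its zero sublevel set in $B$ is the required set.

**Step 3: coordinates in which $\mathcal K$ is a half-plane.** Since $s'(t_0)\ne0$, the equation $s(t)=s_0+\xi$ has an analytic solution $t(\xi)$ near $t_0$. Put
$$\Phi(\xi,\omega)=\sin(s_0+\omega)E(t(\xi))+\cos(s_0+\omega)F(t(\xi)).$$
This vector is orthogonal to $T(t(\xi))$. By Step 1, $\mu(\Phi)=\nu(t(\xi))\cdot\Phi=\sin(\omega-\xi)$. Since $\nabla\mu(\gamma_0)=\nu_0$, near the origin we have
$$\Phi(\xi,\omega)\in\mathcal K\iff\omega\le\xi,\qquad \nu_0\cdot\Phi(\xi,\omega)=\omega-\xi+O(\xi^2+\omega^2).\tag{4}$$

Let $\Lambda(p)=p$ if $t_0=1/2$, and $\Lambda(p)=\frac34\log(1+p)$ if $t_0=-1/2$. For every nonzero integer $N$, the germ $p\mapsto t(\Lambda(p)/N)$ is flexible. Indeed, in the two cases it solves
$$\frac2{r(t_0)}-\frac2{r(t)}=\frac pN,\qquad\text{respectively}\qquad \frac{5r(t)-4}{5r(t)+4}=\frac{5r(t_0)-4}{5r(t_0)+4}\,(1+p)^{1/N}.$$
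Both sides are flexible and the left sides have nonzero derivative at $t_0$, so Lemma 7 applies.

The germs $\cos(\arctan(v)/N)$ and $\sin(\arctan(v)/N)$ at $v=0$, for $N\ge1$, are also flexible. They are obtained by applying the local inverse at $1$ of the polynomial map $\zeta\mapsto\zeta^N$ of $\mathbb C=\mathbb R^2$ to $(1+iv)/\sqrt{1+v^2}$. Finally, $E$ and $F$ have flexible components at $t_0$.

**Step 4: $\theta(p)=\tan\Lambda(p)$ is flexible at $0$.** Fix $\kappa\in\{1,-1\}$ and $\varepsilon>0$. Let
$$f=\kappa\theta+q,\qquad q(p)=-\kappa J\theta(p)+\varepsilon p^2 .$$
We must show that $f$ is liftable. Define
$$\xi_1=-\kappa\Lambda(p),\qquad \omega_1=-\arctan(y-q(p)),\qquad \chi=\omega_1-\xi_1 .$$
Near $(p,y)=(0,0)$, the inequality $\chi\le0$ is equivalent to $y\ge f(p)$. We have $\partial_y\chi(0)=-1$. Differentiating $\chi(p,f(p))=0$ twice shows that the Hessian of $\chi$ takes the value $f''(0)=2\varepsilon>0$ on the vector $(1,f'(0))$. This vector spans $\nabla\chi(0)^\perp$.

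For a positive integer $N$ let
$$A_N(p,y)=\Phi(\xi_1/N,\ \omega_1/N).$$
By Step 3 and Lemma 7, its components are flexible. By (4), near the origin $A_N\in\mathcal K$ holds exactly when $y\ge f(p)$, whatever the value of $N$.

Also by (4), $N\nu_0\cdot A_N$ has the same gradient as $\chi$ at the origin, and its Hessian there is $\nabla^2\chi(0)+O(1/N)$. For large $N$, Step 2 therefore applies. So the epigraph of $f$ meets a small box in a representable set. Adding the vertical ray and shrinking the interval for $p$ shows that $f$ is liftable.

**Step 5: conclusion.** The choice $t_0=1/2$ shows that $\tan$ is flexible at $0$. By inversion, so is $\arctan$. The choice $t_0=-1/2$ then shows that $\log(1+p)=\frac43\arctan\theta(p)$ is flexible at $0$. Other base points are handled by the local identities
$$\log x=\log a+\log\frac xa,\qquad \arctan x=\arctan a+\arctan\frac{x-a}{1+ax}.$$
The last assertion of the lemma now follows from Lemma 7. ∎

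### Proof of Theorem 1

By (2), an interior maximizer satisfies $T(t)\cdot w=0$, which is (1). On each half of $[-1,1]$, this is a nontrivial polynomial equation of degree at most three. So $\mu(w)$ and $t^*$ have closed forms.

**Case 1: $\mu(p)\le0$.** The point $p$ is the projection of $w$ onto the half-space $\{x\mid\nu(t^*)\cdot x\le0\}$, which contains $\mathcal K$. Since $p\in\mathcal K$, it equals $P_{\mathcal K}(w)$.

**Case 2: otherwise.** Here $w\notin\mathcal K$. Let $x=P_{\mathcal K}(w)$ and $d=w-x\ne0$. Then $d\cdot x=0$, and $d$ lies in the polar cone. The polar cone is the conic hull of the vectors $\nu(t)$, which is closed because $\nu_2>0$. So $d$ is a positive combination of distinct vectors $\nu(t_i)$, each orthogonal to $x$.

Suppose that only one vector $\nu(t_1)$ occurs. Then $\nu(t)\cdot w\le\|d\|\,\nu(t)\cdot\nu(t_1)\le\|d\|$, with equality throughout exactly at $t=t_1$. This gives $p=x\in\mathcal K$, a contradiction. So at least two vectors occur.

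If $x=0$, then $e\cdot w=e\cdot d\le0$ by Lemma 4(b), and the formula holds. If $x\ne0$, Lemma 4(c) shows that the $t_i$ are $\pm1$. Then $x$ is a positive multiple of $e$ and $e\cdot d=0$, so $x=(e\cdot w)e$. ∎

### Proof of Theorem 2

(a) Let $a$ lie in the closure of the set of extreme points, and let $g$ be a nonaffine defining function at $a$. By Lemmas 7 and 8, $g+cg^2$ is flexible. For large $c$ its Hessian at $a$ is positive definite, so it is liftable by (3). It has the same sign as $g$ near $a$. Hence $S\cap B_a$ is representable for some box $B_a$ centered at $a$.

By compactness, finitely many of these boxes cover the extreme points. A compact convex set is the convex hull of its extreme points, so $\operatorname{conv}S$ is the convex hull of finitely many compact sets $S\cap B_a$. Lemma 5 applies.

(b) By Lemma 8 and (3), $f$ is liftable at each point of $D$. Let $\bar f=\max_Df$. By compactness, the convex set
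$$S=\{(x,y)\mid x\in D,\ f(x)\le y\le\bar f\}$$
is a finite union of compact representable sets. By Lemma 5, both $S$ and $\widehat S$ are representable. Adding the ray in the $y$ direction gives the epigraph and the perspective cone, respectively. The cap is one more linear inequality. ∎

**Remark.** For $M\ge2$, the perspective cone of $\exp$ on $[-M,M]$, which is a truncated exponential cone, needs only $O(\log M)$ cones. Choose the least $j$ with $2^j\ge M$. Impose $|x|\le Mz$, and impose $z\exp(2^{-j}x/z)\le y_0$ using one fixed representation over $[-1,1]$. Then require $y_{i-1}^2\le y_iz$ and $y_i\ge0$ for $i=1,\dots,j$, with $y=y_j$.

## 3 An Application to Sparse Logistic Regression

Once its constraints are lifted, a problem with linear objective takes the form $\min\{c\cdot w\mid w\in\mathcal L\cap Q\}$. The Douglas–Rachford iteration for it is
$$w^j=P_Q(\sigma^j),\qquad \sigma^{j+1}=\sigma^j+P_{\mathcal L}(2w^j-\sigma^j-c)-w^j .\tag{5}$$
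If an optimal solution exists and $\mathcal L$ meets the relative interior of $Q$, then $w^j$ converges to an optimal solution [2, Section 28.3].

For the lifts of Theorem 2, the second condition can always be arranged. Replace $Q$ by its smallest face containing $\mathcal L\cap Q$. This face is a product of faces of the factors. A proper face of a three-dimensional cone is polyhedral, so all projections keep a closed form.

The logistic loss enters the model of [9] without a perspective variable. This allows a short explicit construction that uses a planar set in place of $\mathcal K$. Let
$$\mathcal D=\{(X,Y)\mid X\sinh h+Y\le h\cosh h-\sinh h\ \text{ for all }h\ge0\},$$
$$\Gamma(h)=(h\tanh h,\ h\operatorname{sech}h-\sinh h).$$
The curve $\Gamma$ is a classical one, an involute of a parabola.

**Theorem 9.**

*(a) For $X>0$ put $h=\operatorname{arsinh}\big((\sqrt{Y^2+4X}-Y)/2\big)$. Then*
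$$P_{\mathcal D}(X,Y)=\begin{cases}(X,\min\{Y,0\}),&X\le0,\\ (X,Y),&X>0,\ \ X\sinh h+Y\le h\cosh h-\sinh h,\\ \Gamma(h),&\text{otherwise.}\end{cases}$$

*(b) Let $\eta\ge0$. Then $e^\eta\le v$ if and only if there are $X,Y,\zeta$ such that*
$$(X,Y)\in\mathcal D,\qquad(\sqrt2,\ v,\ \zeta)\in C_r,\qquad\big(2\sqrt2\,Y,\ \ v-1-\eta-2X,\ \ 1-\zeta-\eta+2X\big)\in C_r .\tag{6}$$

*Proof.* Let $(X_0,Y_0)=\Gamma(h_0)$ with $h_0\ge0$. The slack $h\cosh h-\sinh h-X_0\sinh h-Y_0$ vanishes at $h_0$. Its derivative is $(h\tanh h-h_0\tanh h_0)\cosh h$, so $h_0$ is its minimizer on $[0,\infty)$. Hence $\Gamma(h_0)\in\mathcal D$.

(a) If $X\le0$, the stated point lies in $\mathcal D$. It is the projection onto the half-plane $\{Y\le0\}$, which contains $\mathcal D$.

Let $X>0$. The constraints of $\mathcal D$ read $(X+1)\tanh h+Y\operatorname{sech}h-h\le0$. The derivative of the left side in $h$ is
$$(X-Y\sinh h-\sinh^2h)\operatorname{sech}^2h .$$
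So the left side is largest at the stated $h$, which settles the second case.

For this $h$, both $(X,Y)$ and $\Gamma(h)$ lie on the line $X-Y\sinh h=\sinh^2h$. That line is perpendicular to the boundary of the half-plane indexed by $h$, and $\Gamma(h)$ lies on this boundary. In the third case, $\Gamma(h)$ is therefore the projection onto that half-plane. Since $\Gamma(h)\in\mathcal D$, it is also the projection onto $\mathcal D$.

(b) Put $h=\eta/2$, and let $c$ and $d$ denote the last two entries in (6).

Suppose that $v\ge e^{2h}$. Take $(X,Y)=\Gamma(h)$ and $\zeta=e^{-2h}$. Then $Y\le0$ and $v\zeta\ge1$. Using $1\pm\tanh h=e^{\pm h}\operatorname{sech}h$, we get
$$c=(v-e^{2h})-2e^hY,\qquad d=-2e^{-h}Y .\tag{7}$$
Thus $c,d\ge0$ and $cd\ge4Y^2$, so (6) holds.

Conversely, (6) gives $v>0$, $\zeta\ge1/v$ and $ce^{-h}+de^h\ge2\sqrt{cd}\ge-4Y$. Hence
$$0\le ce^{-h}+de^h+4Y=ve^{-h}-\zeta e^h+2\sinh h-4h\cosh h+4(X\sinh h+Y).$$
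Since $(X,Y)\in\mathcal D$, it follows that
$$ve^{-h}-\frac1{ve^{-h}}\ \ge\ 2\sinh h=e^h-\frac1{e^h}.$$
The function $x-1/x$ is increasing for $x>0$, so $v\ge e^{2h}$. ∎

Given $A\in\mathbb R^{m\times n}$ and $b\in\{0,1\}^m$, let $a_i=(1-2b_i)A_i$, where $A_i$ is the $i$th row. With $u=1/2$, the perspective relaxation considered in [9] is
$$\min\Big\{\sum_{i=1}^m\log(1+e^{a_ix})+\sum_{j=1}^n(\lambda_0z_j+\lambda_2y_j)\ \Big|\ (x_j,y_j,z_j)\in\mathcal P,\ j=1,\dots,n\Big\}.\tag{8}$$

**Corollary 10.** *Let $\lambda_0\ge0$ and $\lambda_2>0$. Problem (8) has an explicit exact formulation with a linear objective, linear constraints, $n$ copies of $\mathcal P$, $4m$ copies of $C_r$ and $2m$ copies of $\mathcal D$. For this formulation every step of (5) has a closed form, and the iteration converges to an optimal solution.*

*Proof.* The sublevel sets of (8) are compact, so it has an optimal solution. Comparison with the zero point, together with $x_j^2\le y_j$, shows that every optimal solution satisfies $\lambda_2\|x\|^2\le m\log2$. Put
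$$M=2+\max_i\|A_i\|\sqrt{m\log2/\lambda_2},\qquad \mathcal H=\{(\eta,v)\mid\eta\ge0,\ e^\eta\le v\}.$$
Replace the $i$th loss term by a variable $d_i$, and impose
$$(M+a_ix-d_i,\ v_i)\in\mathcal H,\qquad (M-d_i,\ e^M-v_i)\in\mathcal H,$$
using (6) for each copy of $\mathcal H$.

These constraints imply $d_i\ge\log(1+e^{a_ix})$. At an optimal solution of (8) they allow equality, because then both $d_i$ and $d_i-a_ix$ are at most $|a_ix|+\log2<M$. So the optimal value and the optimal $(x,y,z)$ are unchanged.

It remains to find a strictly feasible point. Take $x=0$, $y_j=1$, $z_j=1/4$, $d_i=1$ and $v_i=e^M/2$. Each pair $(\eta,v)$ then has $\eta>0$ and $v>e^\eta$. By (7), the auxiliary variables chosen in the proof of Theorem 9(b) satisfy both conic constraints strictly. The set $\mathcal D$ is the region below the graph of a finite concave function, so decreasing $Y$ slightly moves $(X,Y)$ into its interior. ∎

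## 4 Conclusions and Future Work

Two fixed three-dimensional cones with closed-form projections represent every compact convex set that is elementary and positively curved. They also represent the perspective relaxation of every nonsingular elementary cost with positive definite Hessian on a polytope. As with the capped RSOC, no equation of degree above three has to be solved.

The results have limits. Theorem 2 does not treat nonaffine constraints at points where the curvature vanishes or the formula is singular. It does not cover the whole exponential cone. In fact, $C_r$ and $\mathcal K$ cannot represent that cone: both are globally subanalytic, and functions definable from such sets have polynomial growth [6].

We have not bounded the number of cones in general, and we report no computations. The formulation of Section 3 is small, but its coefficient $e^M$ may scale poorly. Finding small, well-conditioned lifts and comparing them with iterative exponential cone projections is the natural next step.

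## Appendix A Proof of Theorem 3(a)

Write $S=\pi(\mathcal L\cap Q)$, where $Q=\{w\mid P_Q(w)=w\}$. Introduce a variable for each intermediate value in the program for $P_Q$. Express radicals, logarithms and inverse trigonometric functions by their defining relations. Express the conditions $a\ge0$ and $a>0$ as $a=b^2$ and $ab^2=1$ with a new variable $b$.

Taking sums of squares within a branch of the program, and the product over its branches, we find that $S$ is the image of the zero set $Z\subset\mathbb R^N$ of one function in the ring
$$R=K[v_i,\ e^{v_i},\ \sin v_i,\ \cos v_i:\ i=1,\dots,N].$$
The image is taken under a coordinate projection $v\mapsto(x,y)$. Here $K$ is a countable subfield of $\mathbb R$ containing all the constants used. The ring $R$ is countable and closed under partial derivatives.

We use a desingularization argument of the kind found in [16]. Fix $\bar v\in Z$ lying over a point of the graph of $f$. Choose $g_1,\dots,g_l\in R$ that vanish at $\bar v$ and have independent gradients there, with $l$ maximal. Their nonsingular common zeros form a manifold $V$.

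After reordering, assume that the Jacobian of $(g_1,\dots,g_l)$ in $v_1,\dots,v_l$ is invertible at $\bar v$. For $j>l$, let $D_jg$ be the Jacobian determinant of $(g_1,\dots,g_l,g)$ in $(v_1,\dots,v_l,v_j)$. The vector fields $D_j$ preserve $R$ and span the tangent spaces of $V$ near $\bar v$.

If $g\in R$ vanishes at $\bar v$, then so does each $D_jg$, by maximality of $l$. By iteration and analyticity, $g$ vanishes on $V$ near $\bar v$. So $V\subset Z$ near $\bar v$. The ranks of the maps $x$ and $(x,y)$ on $V$ are also constant near $\bar v$, because they are determined by minors that belong to $R$.

The rank of $(x,y)$ is at most $n$, since otherwise $S$ would contain points below the graph of $f$. There are two cases.

**Case 1: $x$ has rank less than $n$.** Then $x$ maps a compact neighborhood of $\bar v$ in $V$ onto a closed nowhere dense set.

**Case 2: $x$ has rank $n$.** Then $y=g(x)$ on $V$ near $\bar v$, for some function $g$. We obtain $g$ by fixing suitable coordinates and solving the nonsingular system $g_1=\dots=g_l=0$. So $g$ is elementary at every point of a closed box about $x(\bar v)$.

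There are countably many possible manifolds $V$, and each has a countable base. Hence $U$ is covered by countably many closed sets, each of which is either nowhere dense or a set on which $f$ agrees with such a function $g$. By Baire's theorem, the interiors of the sets of the second kind have dense union in $U$. ∎

## Appendix B Proof of Theorem 3(b)

We use Ax's theorem [1] in the following form. Let $\mathbb F$ be a field of characteristic zero with a derivation $D$ whose field of constants is $K$. Let $l\ge1$, and let $u_i\in\mathbb F$ and $v_i\in\mathbb F\setminus\{0\}$ satisfy $Dv_i=v_iDu_i$ for $i=1,\dots,l$. If the $u_i$ are linearly independent over $\mathbb Q$ modulo $K$, then $\mathbb F$ has transcendence degree at least $l+1$ over $K$.

An open set of points $w$ projects onto the arc. For these points the projection is $(\eta,e^\eta)$, where $\eta(w)$ is a nonconstant analytic function satisfying
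$$\eta=w_1+e^\eta w_2-e^{2\eta}.\tag{9}$$
The derivation $D=e^\eta\partial_1-\partial_2$ along the normal lines annihilates $\eta$.

Suppose that the projection has a closed form. On a smaller open set, a single branch of the program is used and all its intermediate values are analytic. Express the trigonometric functions and their inverses through complex exponentials and logarithms. We obtain analytic germs $u_1,\dots,u_l$ and fields
$$\mathbb F_i=\mathbb C(w_1,w_2,u_1,e^{u_1},\dots,u_i,e^{u_i})$$
with two properties:

- for each $i$, one of $u_i$ and $e^{u_i}$ is algebraic over $\mathbb F_{i-1}$;
- some nonconstant germ $g$ with $Dg=0$ is algebraic over $\mathbb F_l$.

Choose $l$ minimal with these properties. Let $\mathbb F$ be the field of meromorphic germs algebraic over $\mathbb F_l$. It is closed under partial derivatives, and its transcendence degree over $\mathbb C$ is at most $l+2$. It contains $e^\eta=\partial_2g/\partial_1g$, and by (9) it contains $\eta$. So $D$ acts on $\mathbb F$, and its field of constants $K$ contains the algebraically independent germs $\eta$ and $e^\eta$.

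Suppose that an integer combination $u=m_1u_1+\dots+m_iu_i$ with $m_i\ne0$ lies in $K$. If $u\in\mathbb C$, then $\mathbb F_i$ is algebraic over $\mathbb F_{i-1}$, so step $i$ can be omitted. Otherwise, $u$ or $e^u$ is a nonconstant germ annihilated by $D$ and algebraic over $\mathbb F_{i-1}$. Both alternatives contradict minimality.

By Ax's theorem, $\mathbb F$ therefore has transcendence degree at least $l+1$ over $K$. This also holds for $l=0$, because $Dw_2\ne0$. Its transcendence degree over $\mathbb C$ is then at least $l+3$, a contradiction. ∎
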